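\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\sI}{\sigma_{\mathrm{I}}}
\newcommand{\sII}{\sigma_{\mathrm{II}}}

\title{On the Sharp Threshold for Boundary Controllability of One-Dimensional Wave Equations with Oscillating Interior Degeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $y_{tt}-(ay_x)_x=0$ on an interval, with $L^2$ Dirichlet controls and a defect at the interior point $x=1$. The weight $a$ is $C^1$ away from the defect, is comparable to $|x-1|^\beta$ with $0\le\beta<2$, and satisfies $\nu\le (x-1)a'/a\le\mu$ near the defect, where $\nu<\beta<\mu$. The multiplier method requires $\mu<2$. We prove that exact controllability from both ends holds for all such weights if and only if
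\[
\beta+\frac{\mu-\nu}{\pi}\,\sin\frac{\pi(\beta-\nu)}{\mu-\nu}<2.
\]
We also determine exactly how much additional regularity of the data guarantees null controllability throughout the class, with two controls and, for weak degeneration, with one control. The parameters may differ on the two sides of the defect. The counterexamples are smooth away from the defect, are asymptotic to pure powers, and work for every control time.
\end{abstract}

\begin{keywords}
Degenerate wave equation, interior defect, boundary control, exact controllability, loss of derivatives, counterexamples.
\end{keywords}

\begin{AMS}
35L80, 93B05, 93B07, 34B24.
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Oscillating Interior Degeneration}{The Sharp Threshold for Boundary Controllability}

\section{Introduction}
\label{S1}

This paper determines how far the known sufficient condition for boundary controllability of a string with an interior defect can be relaxed. Fix $0\le c<1<d\le 2$ and put
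\[
\Omega=(c,d),\quad \Omega_1=[c,1),\quad \Omega_2=(1,d],\quad \ell_1=1-c,\quad \ell_2=d-1.
\]
On $\Omega_i$ we use the coordinate $r=|x-1|\in(0,\ell_i]$ and write $a_i(r)$ for the restriction of a weight $a$. For $i=1,2$ we fix parameters
\[
0\le\beta_i<2,\qquad -\infty\le\nu_i<\beta_i<\mu_i\le+\infty,
\]
where at least one of $\nu_i,\mu_i$ is finite. Let $\W$ be the class of weights such that
\begin{enumerate}
\item[(i)] $a$ is positive and of class $C^1$ on $\Omega_1\cup\Omega_2$;
\item[(ii)] the local exponent $q_i(r)=ra_i'(r)/a_i(r)$ satisfies $\nu_i\le q_i(r)\le\mu_i$ for all small $r$;
\item[(iii)] $a_i(r)/r^{\beta_i}$ lies between two positive constants.
\end{enumerate}
Our positive result on exact controllability also covers the class $\W'$, in which (iii) is replaced by
\begin{enumerate}
\item[(iii$'$)] $a$ is bounded, $q_i$ is bounded below, and there is $K\ge1$ such that $a_i(r_-)\ge K^{-2}(r_-/r_+)^{\beta_i}a_i(r_+)$ for $0<r_-\le r_+\le\ell_i$.
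\end{enumerate}
For example, $a_i(r)=r^{\beta_i}\exp(mr\sin(1/r))$ has $q_i=\beta_i-m\cos(1/r)+O(r)$. It belongs to $\W$ if $\nu_i<\beta_i-|m|$ and $\beta_i+|m|<\mu_i$. Thus $\beta_i$ measures the depth of the defect, while $\nu_i$ and $\mu_i$ limit the oscillations of the stiffness around it.

The controlled system is
\begin{gather}
\label{sys1}
y_{tt}-(a(x)y_x)_x=0\quad\text{in }(0,T)\times\Omega,\\
\label{sys2}
y(t,c)=f_c(t),\quad y(t,d)=f_d(t),\qquad f_c,f_d\in L^2(0,T),\\
\label{sys3}
y(0,\cdot)=y_0,\quad y_t(0,\cdot)=y_1.
\end{gather}
As in \cite{KKL}, the degeneration is called weak if $1/a\in L^1(\Omega)$, and strong otherwise. In $\W$, weak degeneration means $\max\{\beta_1,\beta_2\}<1$.

For degeneration at an endpoint, Gueye \cite{Gueye} treated pure powers. Alabau-Boussouira, Cannarsa and Leugering \cite{ACL} proved exact controllability when $\sup|q|<2$, and showed that it fails for $r^\beta$ with $\beta\ge2$. Extensions to equations with drift or singular potentials, such as \cite{BFM,ZC}, also rely on multipliers. Kogut, Kupenko and Leugering \cite[Theorem~5.5]{KKL} obtained exact controllability of \eqref{sys1}--\eqref{sys3} for a class of weights with $\limsup_{r\to0}|q_i|<2$.\footnote{This inequality has to be read as a hypothesis. In \cite[Proposition~2.2]{KKL} it is derived from the standing assumptions of that paper, but $a=r^2(2-\log r)^2$ satisfies those assumptions and has $q_i\to2$.} They also stated a result with one control, conditional on a coercivity assumption \cite[Theorem~5.6]{KKL}. For a symmetric pure power, Bai and Chai \cite{BC} showed that one control suffices in the weak case and does not in the strong case.

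For pure powers the order of vanishing equals $\sup|q|$, and controllability is lost at $2$ because the travel time becomes infinite. These examples therefore do not show whether any bound on $q$ is needed when the travel time is finite. For non-degenerate strings, Castro and Zuazua \cite{CZ} showed that oscillations can destroy observability. Fanelli and Zuazua \cite{FZ} proved observability with a finite loss of derivatives under an integral log-Lipschitz condition, which covers $\beta_i=0$ with bounded $q_i$. They did not determine the exact loss.

Our purpose is to find both the threshold and the loss. Put
\begin{equation}
\label{gamma}
\gamma_i=\frac{\mu_i-\nu_i}{\pi}\sin\frac{\pi(\beta_i-\nu_i)}{\mu_i-\nu_i},\qquad
\rho_i=\frac{\gamma_i}{2-\beta_i},\qquad \rho=\max\{\rho_1,\rho_2\},
\end{equation}
with the limiting values $\gamma_i=\beta_i-\nu_i$ if $\mu_i=+\infty$ and $\gamma_i=\mu_i-\beta_i$ if $\nu_i=-\infty$. We prove that \emph{the system is exactly controllable from both ends for every $a\in\W$ if and only if $\rho<1$}, that is,
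\begin{equation}
\label{thr}
\beta_i+\gamma_i<2,\qquad i=1,2.
\end{equation}
For a bound $|q_i|\le\mu$ and a common order $\beta$, the number $2$ of \cite{ACL,KKL} is thus replaced by a sharp constant $\mu_*(\beta)\in(2,\pi]$. For weights that are monotone on each side of the defect, with no upper bound on $q_i$, the threshold is the border between weak and strong degeneration.

To describe the loss, let $\alpha_i=\beta_i/(2-\beta_i)$. Let $\kappa=|\alpha_1-\alpha_2|$ if $\max\{\beta_1,\beta_2\}<1$, and $\kappa=+\infty$ otherwise. We show that the worst loss of derivatives over $\W$ is
\begin{equation}
\label{loss}
\sI=\frac{\rho_1+\rho_2+\kappa}{2}\qquad\text{and}\qquad
\sII=\frac{(\rho-1)_+}{2}\,\min\Big\{1,\frac{\sI}{\rho}\Big\}
\end{equation}
with one and with two controls, respectively. When $\rho=1$, the loss with two controls is arbitrarily small but cannot be removed. The last factor in $\sII$ is specific to an interior defect: a wave that is well hidden from the nearer endpoint may be seen from the other one through a weak defect. We make no claim that our control times are minimal.

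Several of our tools have known sources. The Pr\"ufer transformation, with a coefficient chosen as a function of the Pr\"ufer angle, gives the sharp constant $4/\pi^2$ for embedded eigenvalues of Schr\"odinger operators. This goes back to Halvorsen and to Atkinson and Everitt \cite{AE}; see also Remling \cite{Rem} and Liu \cite{Liu}. Here that extremal problem has an additional constraint, since the order of vanishing is prescribed. Resonant blocks on disjoint intervals are used in \cite{CDGS,CZ}. Frequency-dependent zones and resonant counterexamples are standard for singular time-dependent coefficients \cite{CDK,GG}. The exchange of the roles of $t$ and $x$ is the sidewise method; see \cite{FZ}.

Section~\ref{S2} contains the functional setting and an estimate near the defect. In Section~\ref{S3} we bound time-harmonic solutions. Observability is proved in Section~\ref{S4}, and the counterexample is constructed in Section~\ref{S5}. Section~\ref{S6} contains the main result, Theorem~\ref{main}, and some examples.

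\section{Preliminaries}
\label{S2}

Let $a\in\W\cup\W'$. A prime denotes the derivative in $r$, and we drop the index $i$ when the side is fixed. We write $X\asymp Y$ if $C^{-1}Y\le X\le CY$, and $\jb{\omega}=(1+\omega^2)^{1/2}$. The norm of $L^2(\Omega)$ is $\|\cdot\|$. On $\Omega_i$ we set
\[
k=k_i(r)=\frac{\sqrt{a_i(r)}}{r},\qquad s=r^{1-\beta_i/2},\qquad L_i=\int_{\Omega_i}\frac{dx}{\sqrt a}.
\]

\begin{proposition}
\label{Pw}
There are constants $K\ge 1$ and $Q$ such that
\begin{gather}
\label{kK}
k_i(r_+)\le K(r_-/r_+)^{1-\beta_i/2}\,k_i(r_-),\qquad 0<r_-\le r_+\le\ell_i,\\
\label{qQ}
\int_{r/2}^{r}|q_i(t)|\,\frac{dt}{t}\le Q,\qquad 0<r\le\ell_i.
\end{gather}
In particular, $1/s\le Ck$ and $L_i<\infty$.
\end{proposition}
\begin{proof}
Inequality \eqref{kK} restates the inequality in (iii$'$), which also follows from (iii). Next, $\int_{r/2}^r q\,dt/t=\log(a(r)/a(r/2))$. Under (iii) this quantity is bounded and $q$ is bounded on one side. Under (iii$'$) it is bounded above and $q$ is bounded below. Either way \eqref{qQ} follows. For the last assertion take $r_+=\ell_i$ in \eqref{kK}.
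\end{proof}

Let $V$ consist of the functions $u$ that are locally absolutely continuous on $\Omega_1\cup\Omega_2$, vanish at $c$ and $d$, and satisfy $\|u\|_V^2:=\int_\Omega a|u_x|^2dx<\infty$. In the weak case we also require $u(1-)=u(1+)$. This is a Hilbert space.

\begin{lemma}
\label{LV}
If $u\in V$ vanishes at the point $r=r_*$ of $\Omega_i$, then on that side
\begin{equation}
\label{Fr}
\int_0^{r_*}|u|^2dr\le\frac{K^2}{(2-\beta_i)k_i(r_*)^2}\int_0^{r_*}a|u'|^2dr.
\end{equation}
The space $V$ is compactly embedded in $L^2(\Omega)$, and $C_c^\infty(\Omega)$ is dense in $V$.
\end{lemma}
\begin{proof}
As in \cite{ACL,KKL}, use $|u(r)|^2\le\int_r^{r_*}a^{-1}dt\int_0^{r_*}a|u'|^2dt$. The integral of the first factor over $(0,r_*)$ equals $\int_0^{r_*}k(t)^{-2}dt/t$, so \eqref{kK} gives \eqref{Fr}. For $r_*=\ell_i$ the same bound is an integrable majorant of $|u|^2$ on the unit ball of $V$. Together with the Arzel\`a--Ascoli theorem away from $x=1$, it gives compactness.

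If $u\in V$ is orthogonal to $C_c^\infty(\Omega)$, then $au_x$ is constant. In the strong case the constant is zero because $\|u\|_V<\infty$. In the weak case it is zero because $\int_\Omega u_x\,dx=0$. Hence $u=0$.
\end{proof}

Thus $V$ is the space $H^1_{a,0}(\Omega)$ of \cite{KKL}. The form $\|u\|_V^2$ defines a positive self-adjoint operator with compact inverse,
\[
Au=-(au_x)_x,\qquad D(A)=\{u\in V:\ au_x\in H^1(\Omega)\}.
\]
In the weak case $u$ and $au_x$ are continuous at $1$. The Cauchy problem for $(u,au_x)$ has integrable coefficients, so the eigenvalues are simple. In the strong case $au_x$ vanishes at $1$, and $A$ is the direct sum of two operators on $\Omega_1$ and $\Omega_2$, each with simple eigenvalues. These facts remain true if $C^1$ is replaced by local Lipschitz continuity in (i).

For $\sigma\in\R$ let $X_\sigma$ be the space of the Hilbert scale of $A$ with norm $\|A^{\sigma/2}u\|$. Thus $X_0=L^2(\Omega)$, $X_1=V$ and $X_{-1}=V^*$.

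The next lemma shows that the region where $k$ is much larger than the frequency is controlled by the rest of the string.

\begin{lemma}
\label{Lcore}
There are constants $M$ and $C$ with the following property. Let $Z(\Lambda)=\{x:\ k(x)\le M\Lambda\}$. Then for $\omega\in\R$, $\Lambda\ge\max\{1,|\omega|\}$ and $u\in D(A)$,
\[
\|u\|_V^2\le C\int_{Z(\Lambda)}\big(\Lambda^2|u|^2+a|u_x|^2\big)dx+C\Lambda^{-2}\|Au-\omega^2u\|^2 .
\]
\end{lemma}
\begin{proof}
Choose $M_0\ge k_i(\ell_i)$ with $M_0^2\ge4K^2/(2-\beta_i)$ for both $i$. Since $k_i(r)\to\infty$ as $r\to0$, there is $r_i$ with $k_i(r_i)=M_0\Lambda$. Put $M=M_0\max\{K,2e^{Q/2}\}$. By \eqref{kK} and \eqref{qQ}, the part $r\ge r_i/2$ of $\Omega_i$ lies in $Z(\Lambda)$.

Let $\zeta$ equal $1$ for $r\le r_i/2$, equal $0$ for $r\ge r_i$, and be affine in between. Then $a\zeta_x^2\le4M^2\Lambda^2$, and $\zeta_x$ is supported in $Z(\Lambda)$. By \eqref{Fr}, $\Lambda^2\|\zeta u\|^2\le\frac14\|\zeta u\|_V^2$. Testing $f=Au-\omega^2u$ against $\zeta^2u$ gives
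\begin{align*}
\|\zeta u\|_V^2&=\int_\Omega a\zeta_x^2|u|^2dx+\omega^2\|\zeta u\|^2+\mathrm{Re}\,(f,\zeta^2u)\\
&\le4M^2\Lambda^2\int_{Z(\Lambda)}|u|^2dx+2\Lambda^2\|\zeta u\|^2+\frac{\|f\|^2}{4\Lambda^2}.
\end{align*}
The middle term is absorbed on the left. Finally, $\|u\|_V^2\le\|\zeta u\|_V^2+\int_{Z(\Lambda)}a|u_x|^2dx$.
\end{proof}

\section{On the Growth of Time-Harmonic Solutions}
\label{S3}

Let $u$ be a nontrivial real solution, on one side of the defect, of
\begin{equation}
\label{ode}
(au')'+\omega^2u=0 .
\end{equation}
Put $E=\omega^2u^2+a(u')^2$ and $F=\sqrt a\,E$. Since $E'=-a'(u')^2$, inequality \eqref{qQ} gives, for every real $\omega$, the rough bound
\begin{equation}
\label{rough}
E(r_-)\le e^Q(r_+/r_-)^{Q/\log2}E(r_+),\qquad r_-\le r_+ .
\end{equation}
For $\omega>0$ define the Pr\"ufer angle by $\omega u=\sqrt E\sin\theta$ and $\sqrt a\,u'=\sqrt E\cos\theta$. Then
\begin{equation}
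\label{pr}
r\theta'=\frac\omega k+\frac q4\sin2\theta,\qquad
\frac{rE'}{E}=-\frac q2(1+\cos2\theta),\qquad
\frac{rF'}{F}=-\frac q2\cos2\theta .
\end{equation}
The mean value of a $\pi$-periodic function $G$ is denoted by $\overline G$.

\begin{lemma}
\label{Lav}
Let $a$ be a positive Lipschitz function on $I=[r_-,r_+]$. Assume that $k(r)\le K(r_-/r)^{1-\beta/2}k(r_-)$ and $\int_{I\cap[r,2r]}|q|\,dt/t\le Q$ for $r\in I$, where $0\le\beta<2$. Then, for $\omega>0$ and every continuous $\pi$-periodic $G$,
\[
\Big|\int_I\big(G(\theta)-\overline G\big)\frac{dr}r\Big|\le C(K,Q,\beta)\,\|G\|_\infty\frac{k(r_-)}\omega .
\]
\end{lemma}
\begin{proof}
The function $H(\theta)=\int_0^\theta(G-\overline G)$ is periodic and $|H|\le2\pi\|G\|_\infty$. By \eqref{pr} and $rk'=(q/2-1)k$,
\[
r\Big(\frac k\omega H(\theta)\Big)'=G(\theta)-\overline G+\frac k\omega\Big[\Big(\frac q2-1\Big)H(\theta)+\frac q4\big(G(\theta)-\overline G\big)\sin2\theta\Big].
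\]
Integrate against $dr/r$. A sum over dyadic intervals gives $\int_Ik(1+|q|)\,dr/r\le Ck(r_-)$, and the claim follows.
\end{proof}

The constant $\gamma$ in \eqref{gamma} is the value of an extremal problem. We need both of its sides.

\begin{lemma}
\label{Lext}
{\rm(a)} There are $\lambda\in[-1,1]$ and a continuous $\pi$-periodic $G$ with $\overline G=\gamma$ such that
\[
(q-\beta)(\cos2\theta-\lambda)\le G(\theta)\quad\text{for all real }\theta\text{ and all real }q\in[\nu,\mu].
\]
{\rm(b)} If $|\tilde\gamma|<\gamma$, there is a smooth $\pi$-periodic $P$ with $\nu\le\beta+P\le\mu$, $\overline P=0$ and $\overline{P\cos2\theta}=\tilde\gamma$.
\end{lemma}
\begin{proof}
Let first $\nu$ and $\mu$ be finite. Put $\tau=(\beta-\nu)/(\mu-\nu)$ and $\lambda=\cos\pi\tau$. Let $P_*=\mu-\beta$ where $\cos2\theta>\lambda$, and $P_*=\nu-\beta$ elsewhere. The first set fills the proportion $\tau$ of a period. Hence
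\[
\overline{P_*}=0,\qquad \overline{P_*\cos2\theta}=\frac{\mu-\nu}{2\pi}\int_{-\pi\tau}^{\pi\tau}\cos t\,dt=\gamma .
\]
Part (a) holds with $G=P_*(\cos2\theta-\lambda)$. For (b), mollify $P_*$, multiply it by a suitable number in $[0,1]$, and shift $\theta$ by $\pi/2$ if $\tilde\gamma<0$.

If $\mu=+\infty$, take $\lambda=1$ and $G=(\beta-\nu)(1-\cos2\theta)$. If $\nu=-\infty$, take $\lambda=-1$ and $G=(\mu-\beta)(1+\cos2\theta)$. In these cases (b) follows from the finite case, because $\gamma$ is the limit of its values for finite parameters.
\end{proof}

\begin{lemma}
\label{Lgr}
Let $M_1>0$, $\omega>0$, $0<r_-\le r_+\le\ell_i$ and $k_i(r_-)\le M_1\omega$. Then
\begin{equation}
\label{in}
E(r_-)\le C(r_+/r_-)^{(\beta_i+\gamma_i)/2}E(r_+).
\end{equation}
If $a\in\W$, then also
\begin{equation}
\label{out}
F(r_+)\le C(r_+/r_-)^{\gamma_i/2}F(r_-).
\end{equation}
The constant depends only on $a$, $M_1$ and the parameters of the class.
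\end{lemma}
\begin{proof}
All integrals in this proof are over $[r_-,r_+]$ with respect to $dr/r$. Put $J=\int(q-\beta)$. By \eqref{kK}, $J\le2\log K$, and $|J|\le C$ if $a\in\W$. By \eqref{pr},
\[
2\log\frac{E(r_-)}{E(r_+)}=\beta\int(1+\cos2\theta)+(1+\lambda)J+\int(q-\beta)(\cos2\theta-\lambda).
\]
The last integral is at most $\int G(\theta)+C$, where $C$ accounts for the compact set of $r$ on which (ii) is not assumed. By Lemma~\ref{Lav} and $1+\lambda\ge0$, the right side is at most $(\beta+\gamma)\log(r_+/r_-)+C$. This is \eqref{in}. With $\tilde\theta=\theta+\pi/2$ we have
\[
2\log\frac{F(r_+)}{F(r_-)}=\beta\int\cos2\tilde\theta+\lambda J+\int(q-\beta)(\cos2\tilde\theta-\lambda),
\]
and \eqref{out} follows in the same way.
\end{proof}

In the weak case we continue solutions through $x=1$, keeping $u$ and $p=au_x$ continuous. Let $m$ be a positive Lipschitz function, let $\omega$ be complex, and put $W_m=m|\omega u|^2+|p|^2/m$. From $u_x=p/a$, $p_x=-\omega^2u$ and $2|\omega u||p|\le W_m$ we get
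\begin{equation}
\label{Wm}
|\partial_xW_m|\le\Big[\frac{|m_x|}m+|\omega|\Big(\frac ma+\frac1m\Big)\Big]W_m .
\end{equation}

\begin{lemma}
\label{Lcross}
Let $a\in\W$ be weakly degenerate and $R\ge1$. Let $\omega>0$ be so large that $r_i=(R/\omega)^{2/(2-\beta_i)}\le\ell_i$. Then every real solution on $\Omega$ satisfies
\[
F_i(r_i)\asymp\omega^{2-\alpha_i}u(1)^2+\omega^{\alpha_i}p(1)^2,\qquad i=1,2,
\]
with constants depending only on $a$ and $R$.
\end{lemma}
\begin{proof}
Apply \eqref{Wm} on $0\le r\le r_i$ with the constant $m=\omega^{-\alpha_i}\asymp\sqrt{a_i(r_i)}$. Since $\beta_i<1$,
\[
\omega\int_0^{r_i}\Big(\frac ma+\frac1m\Big)dr\le C\omega r_i^{1-\beta_i/2}=CR.
\]
So the values of $W_m$ at $r=0$ and $r=r_i$ are comparable. The latter is comparable to $F_i(r_i)$.
\end{proof}

For $b\in\{c,d\}$ let $\varphi_b(x,\omega)$ solve \eqref{ode} with $\varphi_b=0$ and $\partial_x\varphi_b=1$ at $x=b$. Put $L_b(x)=|\int_b^xa^{-1/2}|$. For $x\in\Omega_i$ define
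\[
B_b(x,\omega)=
\begin{cases}
r^{-(\beta_i+\gamma_i)/2}&\text{if }b\in\Omega_i,\\
\jb\omega^{2\sI}\,r^{(\gamma_i-\beta_i)/2}&\text{if }b\notin\Omega_i\text{ and }a\in\W\text{ is weakly degenerate}.
\end{cases}
\]
In all other cases $B_b$ is left undefined.

\begin{proposition}
\label{Pphi}
There are $C$ and $N$ such that, wherever $B_b$ is defined,
\begin{equation}
\label{phi}
\jb\omega^2\varphi_b^2+a(\partial_x\varphi_b)^2\le C\,B_b(x,\omega)\Big(1+\frac{k(x)}{\jb\omega}\Big)^N,\qquad\omega\in\R .
\end{equation}
For such $x$, the functions $\varphi_b(x,\cdot)$ and $\partial_x\varphi_b(x,\cdot)$ are Fourier transforms of distributions supported in $[-L_b(x),L_b(x)]$.
\end{proposition}
\begin{proof}
Both sides of \eqref{phi} are even in $\omega$. Fix a large $\omega_0\ge1$. For $|\omega|\le\omega_0$ the left side is at most a constant times a fixed power of $1/r$. On the side of $b$ this follows from \eqref{rough} and $a\ge C^{-1}r^2$. On the other side it follows from the boundedness of $(\varphi_b,a\partial_x\varphi_b)$. Since $1/s\le Ck$, \eqref{phi} holds for these $\omega$. Let now $\omega\ge\omega_0$, so that the left side is at most $2E$.

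Suppose $b\in\Omega_i$. If $k_i(r)\le\omega$, use \eqref{in} with $r_+=\ell_i$. Otherwise choose $r_*>r$ with $k_i(r_*)=\omega$. Use \eqref{in} on $[r_*,\ell_i]$ and \eqref{rough} on $[r,r_*]$, noting that $(r_*/r)^{1-\beta_i/2}\le Kk_i(r)/\omega$.

Suppose $b\in\Omega_j$ with $j\ne i$. Take $r_1,r_2$ from Lemma~\ref{Lcross} with $R=1$, so that $k\asymp\omega$ at both points. By \eqref{in}, $F_j(r_j)\le Cr_j^{-\gamma_j/2}=C\omega^{\rho_j}$. Lemma~\ref{Lcross} gives $F_i(r_i)\le C\omega^{\rho_j+\kappa}$. Then \eqref{out} gives
\[
F_i(r)\le C\omega^{\rho_j+\kappa+\rho_i}\,r^{\gamma_i/2},\qquad r\ge r_i,
\]
which proves \eqref{phi} for these $r$. For $r<r_i$ use \eqref{rough} on $[r,r_i]$ as before.

The two functions in the last assertion are entire in $\omega$. By \eqref{Wm}, their exponential type is at most $\frac12|\int_b^x(m/a+1/m)|$ for every positive Lipschitz $m$. Approximate $\max\{\sqrt a,\eta\}$ boundedly and almost everywhere by smooth functions $m\ge\eta$, and then let $\eta\to0$. Since $1/a$ is integrable between $b$ and $x$, dominated convergence shows that the type is at most $L_b(x)$. (This is the upper bound in Krein's formula for the type of a string.) By \eqref{phi} both functions grow polynomially on $\R$, so the Paley--Wiener--Schwartz theorem applies.
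\end{proof}

\section{On Boundary Observability}
\label{S4}

Consider the homogeneous problem
\begin{equation}
\label{hom}
w_{tt}+Aw=0,\qquad (w(0),w_t(0))\in X_1\times X_0 .
\end{equation}
The energy $\mathcal E(w)=\|w\|_V^2+\|w_t\|^2$ is conserved. The usual multiplier $\zeta(x)w_x$, with $\zeta$ vanishing near $x=1$, gives
\begin{equation}
\label{hid}
\int_0^T|w_x(t,b)|^2dt\le C_T\,\mathcal E(w),\qquad b\in\{c,d\}.
\end{equation}
Let $S=\{c,d\}$ or $S=\{d\}$, and let $0\le\sigma<\infty$. We call the system \emph{$\sigma$-observable from $S$ in time $T$} if there is $C$ such that all solutions of \eqref{hom} satisfy
\begin{equation}
\label{obs}
\|w(0)\|_{X_{1-\sigma}}^2+\|w_t(0)\|_{X_{-\sigma}}^2\le C\sum_{b\in S}\int_0^T|w_x(t,b)|^2dt .
\end{equation}
This property persists when $\sigma$ increases.

\begin{theorem}
\label{Tobs}
Inequality \eqref{obs} holds in each of the following cases:
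\begin{enumerate}
\item[\rm(a)] $a\in\W\cup\W'$, $S=\{c,d\}$, $T>2\max\{L_1,L_2\}$, $\rho<1$ and $\sigma=0$;
\item[\rm(b)] $a\in\W$, $S=\{c,d\}$, $T>2\max\{L_1,L_2\}$, and either $\rho=1$, $\sigma>0$ or $\rho>1$, $\sigma=\sII$;
\item[\rm(c)] $a\in\W$ is weakly degenerate, $S=\{d\}$, $T>2(L_1+L_2)$ and $\sigma=\sI$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\max\{L_1,L_2\}$ in cases (a) and (b), and $L=L_1+L_2$ in case (c). Write $T=2L+10\delta$. Call $b\in S$ \emph{available} at $x$ if $B_b(x,\cdot)$ is defined and $L_b(x)\le L+\delta$. Every $x\ne1$ has an available endpoint. Let $B(x,\omega)$ be the minimum of $B_b(x,\omega)$ over the available endpoints.

\emph{Step 1.} We claim that, for every $R\ge1$,
\begin{equation}
\label{intB}
\int_{Z(R\jb\omega)}B(x,\omega)\,dx\le C_R\jb\omega^{2\sigma}.
\end{equation}
On $Z(R\jb\omega)\cap\Omega_i$ we have $1/s\le C_R\jb\omega$. Up to a constant factor, $B_b\,dr$ equals $s^{-\rho_i}ds$ if $b\in\Omega_i$, and $\jb\omega^{2\sI}s^{\rho_i}ds$ otherwise. In case (c), $\Omega_1$ contributes $O(\jb\omega^{2\sI})$ and $\Omega_2$ contributes $O(\jb\omega^{\rho_2})$, where $\rho_2\le2\sI$.

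In cases (a) and (b), use the endpoint of $\Omega_i$. The contribution of $\Omega_i$ is then $O(1)$, $O(1+\log\jb\omega)$ or $O(\jb\omega^{\rho_i-1})$, according as $\rho_i<1$, $\rho_i=1$ or $\rho_i>1$. If $\rho_i>1$ and the degeneration is weak, the opposite endpoint is also available for $s\le\eta$, with some fixed $\eta>0$. Use it for $s\le s_*=\eta\jb\omega^{-\sI/\rho_i}$. This gives the second bound
\[
C\jb\omega^{2\sI}s_*^{1+\rho_i}+Cs_*^{1-\rho_i}\le C\jb\omega^{\sI(1-1/\rho_i)}.
\]
Since $\min\{\rho_i-1,\sI(1-1/\rho_i)\}\le2\sII$, the claim is proved.

\emph{Step 2.} By \eqref{hid} and density, it suffices to consider finite sums
\[
w=\sum_n\big(w_n^+e^{\mathrm i\omega_nt}+w_n^-e^{-\mathrm i\omega_nt}\big)\phi_n,
\]
where the $\phi_n$ are orthonormal, $A\phi_n=\omega_n^2\phi_n$ and $\omega_n\ge\omega_1>0$. Put $g_b(t)=w_x(t,b)$. Choose a real $\chi\in C_c^\infty(-\delta,\delta)$ with $\int\chi^2=1$. Choose $\psi\in C_c^\infty(-L-3\delta,L+3\delta)$ equal to $1$ near $[-L-2\delta,L+2\delta]$. Let $z=\chi(t)w$, and let a hat denote the Fourier transform in $t$.

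Let $b$ be available at $x$, and let $\widehat{\mathcal K}=\varphi_b(x,\cdot)$. Since $\phi_n(x)=\partial_x\phi_n(b)\,\varphi_b(x,\pm\omega_n)$, we have $w(\cdot,x)=\mathcal K*g_b$. By Proposition~\ref{Pphi}, this coincides with $\mathcal K*(\psi g_b)$ on $(-\delta,\delta)$. Therefore
\[
\hat z(\omega,x)=\frac1{2\pi}\int_\R\hat\chi(\omega-\xi)\,\varphi_b(x,\xi)\,\widehat{\psi g_b}(\xi)\,d\xi .
\]
The same formula holds for $\hat z_x$, with $\partial_x\varphi_b$ in place of $\varphi_b$.

Recall Peetre's inequality $\jb\omega\le\sqrt2\,\jb\xi\jb{\omega-\xi}$. Together with \eqref{phi} it gives, for $x\in Z(R\jb\omega)$ and a fixed $N_1$,
\[
\jb\omega^2\varphi_b(x,\xi)^2+a\,(\partial_x\varphi_b(x,\xi))^2\le C_R\jb{\omega-\xi}^{N_1}B_b(x,\omega).
\]
Apply the Cauchy--Schwarz inequality and minimize over the available $b$. We obtain
\begin{equation}
\label{pt}
\jb\omega^2|\hat z|^2+a|\hat z_x|^2\le C_R\,B(x,\omega)\,\mathcal G(\omega),\qquad x\in Z(R\jb\omega),
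\end{equation}
where
\[
\mathcal G(\omega)=\sum_{b\in S}\int_\R\jb{\omega-\xi}^{N_1}|\hat\chi(\omega-\xi)|\,|\widehat{\psi g_b}(\xi)|^2d\xi .
\]

\emph{Step 3.} We have $A\hat z-\omega^2\hat z=\hat f$, where $f=2\chi_tw_t+\chi_{tt}w$ satisfies $\int_\R\|f\|^2dt\le C\mathcal E(w)$. Apply Lemma~\ref{Lcore} to $\hat z(\omega,\cdot)$ with $\Lambda=R\jb\omega$, and integrate in $\omega$. By \eqref{intB}, \eqref{pt} and Peetre's inequality,
\[
\int_\R\|z\|_V^2dt\le C_R\sum_{b\in S}\|\psi g_b\|_{H^\sigma(\R)}^2+CR^{-2}\mathcal E(w),
\]
with the last $C$ independent of $R$. On the other hand, $\varepsilon_0:=1-\sup_{|\xi|\ge2\omega_1}|\widehat{\chi^2}(\xi)|$ is positive, and
\[
\int_\R\|z\|_V^2dt\ge\varepsilon_0\sum_n\omega_n^2\big(|w_n^+|^2+|w_n^-|^2\big)=\frac{\varepsilon_0}2\,\mathcal E(w).
\]
Fixing a large $R$, we get
\begin{equation}
\label{Hs}
\mathcal E(w)\le C\sum_{b\in S}\|\psi g_b\|_{H^\sigma(\R)}^2 .
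\end{equation}

\emph{Step 4.} Define a distribution $\mathcal M$ by $\widehat{\mathcal M}=\jb\cdot^{-\sigma}*|\hat\chi|^2$. It is supported in $[-2\delta,2\delta]$, and $\widehat{\mathcal M}(\omega)\asymp\jb\omega^{-\sigma}$. Apply \eqref{Hs} to the solution $\mathcal M*w$. Its energy is comparable to the left side of \eqref{obs}. The function $\psi(\mathcal M*g_b)$ does not change if $g_b$ is replaced by zero outside $(-T/2,T/2)$. So its $H^\sigma$ norm is at most $C\|g_b\|_{L^2(-T/2,T/2)}$. The left side of \eqref{obs} is conserved, and a translation in time completes the proof.
\end{proof}

\section{On the Lack of Boundary Observability}
\label{S5}

We look for a weight of the form $a^h=r^{\beta_i}e^h$ on $\Omega_i$. Call a locally Lipschitz function $h$ \emph{admissible} if $\nu_i\le\beta_i+rh'\le\mu_i$ almost everywhere. The building block is a uniformly small perturbation that amplifies or damps one solution at nearly the rate allowed by Lemma~\ref{Lgr}. The angles at both of its ends can be prescribed.

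\begin{lemma}
\label{Lblock}
Fix a side $i$, a number $\tilde\rho$ with $|\tilde\rho|<\rho_i$, and $\eta>0$. There is $R\ge1$ with the following property. Let $0<4r_-\le r_+$, $\omega r_-^{1-\beta_i/2}\ge R$ and $\theta_-,\theta_+\in\R$. Then there is an admissible $h$ on $[r_-,r_+]$, with $h(r_\pm)=0$ and $|h|\le\eta$, such that every solution of \eqref{ode} for $a^h$ with $\theta(r_-)\equiv\theta_-\pmod\pi$ satisfies $\theta(r_+)\equiv\theta_+\pmod\pi$ and
\begin{equation}
\label{block}
C_0^{-1}\le\frac{s(r)^{\tilde\rho}F(r)}{s(r_+)^{\tilde\rho}F(r_+)}\le C_0,\qquad r_-\le r\le r_+ .
\end{equation}
Here $C_0=2^{(\gamma_i+5)/2}$ does not depend on $\tilde\rho$.
\end{lemma}
\begin{proof}
Put $\tilde\gamma=(2-\beta)\tilde\rho$, so that $s^{\tilde\rho}=r^{\tilde\gamma/2}$, and take $P$ from Lemma~\ref{Lext}(b). On $[r_-,r_+/2]$ solve
\[
rh'=P(\theta),\qquad r\theta'=\omega r^{1-\beta/2}e^{-h/2}+\tfrac14\big(\beta+P(\theta)\big)\sin2\theta,
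\]
with $h(r_-)=0$ and $\theta(r_-)=\theta_-$. The solution exists on the whole interval because $P$ is bounded. By \eqref{pr}, $\theta$ is the Pr\"ufer angle for the weight $a^h$, whose local exponent is $q=\beta+P(\theta)$.

On every initial interval where $|h|\le1$, Lemma~\ref{Lav} applies with $K=e^{1/2}$, $Q=2+\|P\|_\infty$ and $k(r_-)/\omega\le1/R$. Applied to $P$ and to $(\beta+P)\cos2\theta$, it gives
\[
|h(r)|\le\frac{C_P}R,\qquad\Big|\log\frac{r^{\tilde\gamma/2}F(r)}{r_-^{\tilde\gamma/2}F(r_-)}\Big|\le\frac{C_P}R .
\]
If $R>C_P$, these bounds extend by continuity to all of $[r_-,r_+/2]$. For large $R$ we have $|h|\le\eta$ there, and any two values of $r^{\tilde\gamma/2}F$ on this interval differ by a factor of at most $2$.

On $[r_+/2,r_+]$ put $v=r/r_+$ and
\[
h(r)=2(1-v)\,h(r_+/2)+\tau(2v-1)(1-v),\qquad0\le\tau\le R^{-1/2}.
\]
Here $|h|+|rh'|=O(R^{-1/2})$. Since $\nu<\beta<\mu$, for large $R$ this extension is admissible, $|h|\le\min\{1,\eta\}$ and $|q|\le3$. By \eqref{pr}, $r^{\tilde\gamma/2}F$ varies on this interval by a factor of at most $2^{(\gamma+3)/2}$. This proves \eqref{block} for every $\tau$. Also by \eqref{pr},
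\[
\Big|\theta(r_+)-\theta(r_+/2)-\omega\int_{r_+/2}^{r_+}r^{-\beta/2}e^{-h/2}dr\Big|\le1 .
\]
The $\tau$-derivative of $\omega\int r^{-\beta/2}e^{-h/2}dr$ is at most $-\varepsilon_1\omega r_+^{1-\beta/2}\le-\varepsilon_1R$, with an absolute constant $\varepsilon_1>0$. Hence the continuous function $\tau\mapsto\theta(r_+)$ covers an interval of length at least $\varepsilon_1R^{1/2}-2$. For large $R$ this exceeds $\pi$, so some $\tau$ gives the angle $\theta_+$.
\end{proof}

We call such an $h$ a \emph{block of rate} $\tilde\rho$. Put $\ell=\frac12\min\{\ell_1,\ell_2\}$. Let $\mathcal H$ be the space of continuous functions on $\overline\Omega$ that are locally Lipschitz away from $1$ and vanish for $r\ge\ell$, with the uniform norm. For admissible $h\in\mathcal H$ define
\[
D_{S,\sigma}(h)=\inf\ \frac{\omega^{2\sigma}\sum_{b\in S}|u_x(b)|^2}{\int_\Omega a^h|u_x|^2dx}.
\]
The infimum is over the eigenpairs $(\omega^2,u)$ of the operator $A^h$ with weight $a^h$. In the strong case we take only eigenfunctions supported on one side. Testing \eqref{obs} with $w=\cos(\omega t)u$ shows that it fails for every $T$ if $D_{S,\sigma}(h)=0$.

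\begin{lemma}
\label{Lusc}
The function $D_{S,\sigma}$ is upper semicontinuous in the uniform norm.
\end{lemma}
\begin{proof}
Let $h_n\to h$. The space $V$ is the same for all these weights, with uniformly equivalent norms. If $A^{h_n}v_n=f=A^hv$, then
\[
\int_\Omega a^{h_n}(v_n-v)_x\phi_x\,dx=\int_\Omega(a^h-a^{h_n})v_x\phi_x\,dx,\qquad\phi\in V.
\]
So $(A^{h_n})^{-1}\to(A^h)^{-1}$ in operator norm. In the strong case we restrict these operators to the relevant side. Every eigenvalue is then simple. Hence each eigenpair $(\omega^2,u)$ of $A^h$ is a limit in $\R\times L^2(\Omega)$ of eigenpairs $(\omega_n^2,u_n)$ of $A^{h_n}$. The denominators $\omega_n^2\|u_n\|^2$ converge. Near $b$ the weight is independent of $n$, and $u_n=\partial_xu_n(b)\varphi_b(\cdot,\omega_n)$. Therefore $\partial_xu_n(b)\to u_x(b)$, and the quotients converge.
\end{proof}

Call the pair $(S,\sigma)$ \emph{subcritical} in the following three cases:
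\[
S=\{d\},\ \ 0\le\sigma<\sI;\qquad S=\{c,d\},\ \ 0\le\sigma<\sII;\qquad S=\{c,d\},\ \ \sigma=0,\ \ \rho=1.
\]

\begin{proposition}
\label{Pstep}
Let $(S,\sigma)$ be subcritical, $0<\eta<1$ and $0<2\varepsilon<\ell$. Let $h\in\mathcal H$ be admissible and vanish for $r\le2\varepsilon$. Then there is a smooth admissible $g$, compactly supported in $\{0<r<2\varepsilon\}$, such that $|g|\le\eta$ and $D_{S,\sigma}(h+g)<\eta$.
\end{proposition}
\begin{proof}
It suffices to find a Lipschitz $g$ with compact support in $\{0<r\le\varepsilon\}$. Indeed, mollification in the variable $\log r$ preserves admissibility and the bound $\eta$, and Lemma~\ref{Lusc} applies. If the degeneration is strong and $S=\{d\}$, take $g=0$ and an eigenfunction supported in $\Omega_1$.

In the other cases we use the following scheme. First choose $\tilde\rho_i\in(0,\rho_i)$. Then choose $R$ so that Lemma~\ref{Lblock} holds for the rates $\pm\tilde\rho_i$. Finally let $\omega$ be large, and put $r_i=(R/\omega)^{2/(2-\beta_i)}$. For $r\le r_i$ we keep the pure power weight and choose an \emph{inner solution} of \eqref{ode}. We continue it outwards through one or two blocks that fill $[r_i,\varepsilon]$; these blocks define $g$. The last angle is prescribed to be that of $\varphi_b(\cdot,\omega)$ for the weight $a^h$ at $r=\varepsilon$, where $b\in\Omega_i$. The continued solution $u$ then vanishes at $b$.

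By \eqref{pr},
\begin{equation}
\label{outer}
F_i(r)\asymp|u_x(b)|^2,\qquad\varepsilon\le r\le\ell_i .
\end{equation}
Moreover, for an eigenfunction,
\begin{equation}
\label{mass}
\int_\Omega a^{h+g}u_x^2\,dx=\frac12\int_\Omega E\,dx\asymp\int F_1\,ds+\int F_2\,ds .
\end{equation}
The constants in \eqref{outer} and \eqref{mass} are independent of $\tilde\rho_i$, $R$ and $\omega$. We normalize $u$ by $F_2(\varepsilon)=1$.

In the weak case we take an inner solution with $u(1)=0$ or with $p(1)=0$, and continue it to both sides. This produces an eigenfunction. By Lemma~\ref{Lcross} for the pure power weight, the two choices allow us to arrange
\begin{equation}
\label{sign}
F_1(r_1)\asymp\omega^{\pm\kappa}F_2(r_2)
\end{equation}
with either sign. Here the constants depend on $R$ but not on $\omega$.

\emph{One endpoint.} Let $S=\{d\}$, with weak degeneration. Choose $\tilde\rho_1+\tilde\rho_2+\kappa>2\sigma$. Use the plus sign in \eqref{sign}, a block of rate $\tilde\rho_2$ in $\Omega_2$, and a block of rate $-\tilde\rho_1$ in $\Omega_1$. By \eqref{block},
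\[
F_2(r_2)\asymp\omega^{\tilde\rho_2},\qquad F_1(\varepsilon)\asymp\omega^{\tilde\rho_1}F_1(r_1)\asymp\omega^{\tilde\rho_1+\tilde\rho_2+\kappa}.
\]
By \eqref{outer} and \eqref{mass}, $D_{S,\sigma}(h+g)\le C\omega^{2\sigma-\tilde\rho_1-\tilde\rho_2-\kappa}$, which tends to zero.

\emph{Two endpoints.} Let $S=\{c,d\}$. By symmetry we may assume $\rho=\rho_2\ge1$. Together with $\tilde\rho_i$, choose
\[
0<\vartheta<\min\Big\{1,\frac{\tilde\rho_1+\tilde\rho_2+\kappa}{2\tilde\rho_2}\Big\},
\]
and put $s_\varepsilon=\varepsilon^{1-\beta_2/2}<1$.

In the strong case take $u=0$ and $g=0$ on $\Omega_1$. On $\Omega_2$ take the inner solution
\[
u=\sum_{n\ge0}e_n\big(\omega^2r^{2-\beta_2}\big)^n,\qquad e_0=1,\quad e_n=\frac{-e_{n-1}}{n(2-\beta_2)\big((n-1)(2-\beta_2)+1\big)},
\]
followed by one block of rate $\tilde\rho_2$. Near $r=0$ we have $a(u')^2=O(r^{2-\beta_2})$ and $au'=O(r)$. So $u$ is an eigenfunction, and $u_x(c)=0$.

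In the weak case use the minus sign in \eqref{sign} and a block of rate $\tilde\rho_1$ in $\Omega_1$. In $\Omega_2$ use a block of rate $-\tilde\rho_2$ on $R/\omega\le s\le\omega^{-\vartheta}$, followed by a block of rate $\tilde\rho_2$ on $\omega^{-\vartheta}\le s\le s_\varepsilon$. Then
\[
F_2(r_2)\asymp\omega^{(2\vartheta-1)\tilde\rho_2},\qquad F_1(\varepsilon)\asymp\omega^{2\vartheta\tilde\rho_2-\tilde\rho_1-\tilde\rho_2-\kappa}.
\]
The last exponent is negative, so $|u_x(c)|\le1$ for large $\omega$.

In both cases \eqref{block} gives $F_2\ge C_0^{-1}s_\varepsilon^{\rho_2}s^{-\tilde\rho_2}$ for $\omega^{-\vartheta}\le s\le s_\varepsilon$. Hence, for large $\omega$,
\begin{equation}
\label{fin}
D_{S,\sigma}(h+g)\le C_1\,\omega^{2\sigma}\Big(\int_{\omega^{-\vartheta}}^{s_\varepsilon}s^{-\tilde\rho_2}ds\Big)^{-1},
\end{equation}
where $C_1$ is independent of $\tilde\rho_i$, $\vartheta$, $R$ and $\omega$. If $\rho>1$, the supremum of $\vartheta(\tilde\rho_2-1)$ over our choices is $2\sII$. So we can arrange $\vartheta(\tilde\rho_2-1)>2\sigma$, and the right side of \eqref{fin} tends to zero. If $\rho=1$ and $\sigma=0$, it tends to $C_1(1-\tilde\rho_2)s_\varepsilon^{\tilde\rho_2-1}$. This is less than $\eta$ if $\tilde\rho_2$ was chosen close enough to $1$.
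\end{proof}

\begin{theorem}
\label{Tneg}
There is a weight $a\in\W$, of class $C^\infty$ on $\Omega_1\cup\Omega_2$, such that
\[
\nu_i\le q_i\le\mu_i\ \text{ on }(0,\ell_i],\qquad\lim_{r\to0}a_i(r)/r^{\beta_i}=1,\qquad i=1,2,
\]
and \eqref{obs} fails for every subcritical pair $(S,\sigma)$ and every $T>0$.
\end{theorem}
\begin{proof}
By monotonicity in $\sigma$, it suffices to treat rational $\sigma$. List the subcritical pairs with rational $\sigma$ in a sequence in which each occurs infinitely often. Let $D_n$ be the functional of the $n$th pair.

Start with $h_0=0$ and $\delta_0=1$. Suppose that $h_{n-1}\in\mathcal H$ is smooth, admissible and zero near $x=1$. Apply Proposition~\ref{Pstep} with a sufficiently small $\varepsilon<1/n$. It gives $g_n$, with support disjoint from that of $h_{n-1}$, such that
\[
|g_n|\le2^{-n}\min_{j<n}\delta_j,\qquad D_n(h_n)<1/n,\qquad\text{where }h_n=h_{n-1}+g_n .
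\]
By Lemma~\ref{Lusc}, choose $\delta_n>0$ such that $D_n<1/n$ at all admissible functions within distance $\delta_n$ of $h_n$.

The series $h=\sum g_n$ converges uniformly and is locally finite away from $1$. So $h$ is continuous, $h(1)=0$, and $h$ is smooth and admissible on both sides. Also $\|h-h_n\|_\infty\le\delta_n$, so $D_n(h)<1/n$ for all $n$. Thus $D_{S,\sigma}(h)=0$ for every listed pair, and $a=a^h$ has the required properties.
\end{proof}

\section{On Boundary Null Controllability}
\label{S6}

Let $(y_0,y_1)\in X_0\times X_{-1}$. In view of \eqref{hid}, the solution of \eqref{sys1}--\eqref{sys3} is defined by transposition, as in \cite[Section~5]{KKL}. Namely, for every final time $T$ and every solution $w$ of \eqref{hom},
\begin{equation}
\label{tr}
\Big[\langle y_t,w\rangle-\langle y,w_t\rangle\Big]_{t=0}^{t=T}
=a(c)\int_0^Tf_c\,w_x(t,c)\,dt-a(d)\int_0^Tf_d\,w_x(t,d)\,dt .
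\end{equation}

\begin{definition}
Let $0\le\sigma<\infty$. The system is $\sigma$-controllable from $S$ in time $T$ if every $(y_0,y_1)\in X_\sigma\times X_{\sigma-1}$ can be steered to $(0,0)$ at time $T$ by $L^2$ controls with $f_b=0$ for $b\notin S$.
\end{definition}

By time reversibility, $0$-controllability is exact controllability in $L^2(\Omega)\times V^*$. The next lemma is the usual duality of the HUM method \cite{Lions}.

\begin{lemma}
\label{Ldual}
The system is $\sigma$-controllable from $S$ in time $T$ if and only if \eqref{obs} holds.
\end{lemma}
\begin{proof}
Let $\mathcal Ow=(w_x(\cdot,b))_{b\in S}$. By \eqref{tr} and the Riesz theorem, $(y_0,y_1)$ can be steered to rest exactly when the functional $w\mapsto\langle y_1,w(0)\rangle-\langle y_0,w_t(0)\rangle$ is bounded by a multiple of $\|\mathcal Ow\|_{L^2(0,T)}$. Inequality \eqref{obs} gives this bound for all data in $X_\sigma\times X_{\sigma-1}$. Conversely, suppose that the bound holds for all such data. Then the set of $(w(0),w_t(0))$ with $\|\mathcal Ow\|_{L^2(0,T)}\le1$ is weakly bounded in $X_{1-\sigma}\times X_{-\sigma}$. Hence it is bounded, which is \eqref{obs}.
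\end{proof}

We can now state the main result. Recall the constants in \eqref{gamma} and \eqref{loss}.

\begin{theorem}
\label{main}
Let $0\le\sigma<\infty$.
\begin{enumerate}
\item[\rm(a)] The system is exactly controllable from both ends, in some time, for every $a\in\W$ if and only if \eqref{thr} holds. In that case it is exactly controllable in every time $T>2\max\{L_1,L_2\}$, for every $a\in\W\cup\W'$.
\item[\rm(b)] Let $\rho\ge1$. The system is $\sigma$-controllable from both ends, in some time, for every $a\in\W$ if and only if $\sigma>0$ and $\sigma\ge\sII$. In that case every $T>2\max\{L_1,L_2\}$ works.
\item[\rm(c)] The system is $\sigma$-controllable from $d$ alone, in some time, for every $a\in\W$ if and only if $\max\{\beta_1,\beta_2\}<1$ and $\sigma\ge\sI$. In that case every $T>2(L_1+L_2)$ works.
\end{enumerate}
For given parameters, the single weight of Theorem~\ref{Tneg} realizes all the negative assertions.
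\end{theorem}
\begin{proof}
By Lemma~\ref{Ldual}, the positive assertions follow from Theorem~\ref{Tobs} and monotonicity in $\sigma$. The remaining pairs $(S,\sigma)$ are exactly the subcritical ones, and Theorem~\ref{Tneg} covers them.
\end{proof}

Part (a) contains the controllability assertion of \cite[Theorem~5.5]{KKL}. Indeed, let $a$ be bounded, satisfy (i), and have $\limsup_{r\to0}|q_i|<\beta_i<2$. Then $a\in\W'$ with $\nu_i=-2$ and $\mu_i=2$. For finite $\nu_i,\mu_i$ we always have $\beta_i+\gamma_i<\mu_i$, because $\sin\pi\tau<\pi(1-\tau)$ for $0<\tau<1$. So \eqref{thr} holds.

\begin{example}\rm
Let $\beta_i=\beta$ and $\mu_i=-\nu_i=\mu>\beta$, so that (ii) reads $|x-1||a_x|\le\mu a$. Condition \eqref{thr} becomes
\[
\beta+\frac{2\mu}\pi\cos\frac{\pi\beta}{2\mu}<2 .
\]
The left side increases with $\mu$ and with $\beta$. So the condition is $\mu<\mu_*(\beta)$, where $\mu_*$ is decreasing,
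\[
\mu_*(0)=\pi,\qquad\mu_*(1)=2.125\ldots,\qquad\mu_*(\beta)\searrow2\ \text{ as }\beta\nearrow2 .
\]
Exact controllability can already fail at $\mu=\mu_*(\beta)$. For $\beta=0$ the weights are bounded away from zero, and the exact losses are $\sI=\mu/\pi$ and $\sII=\frac12(\mu/\pi-1)_+$.

If only the upper bound $q_i\le\mu$ is imposed, that is, $\nu_i=-\infty$, then \eqref{thr} becomes $\mu<2$. So the constant $2$ is sharp for the one-sided bound, for every order $\beta\in[0,2)$.
\end{example}

\begin{example}\rm
Let $\beta_i>0$, $\nu_i=0$ and $\mu_i=+\infty$. Then (ii) says only that $a_i$ is nondecreasing near $r=0$, and $\rho_i=\alpha_i$. Put $\beta=\max\{\beta_1,\beta_2\}$. All these strings are exactly controllable from both ends if and only if $\beta<1$, that is, if and only if the degeneration is weak. Moreover,
\[
\sI=\frac\beta{2-\beta}\quad\text{if }\beta<1,\qquad\sII=\frac{\beta-1}{2-\beta}\quad\text{if }\beta\ge1 .
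\]
In particular, for each $\beta\in[1,2)$ there is a weight that is smooth and monotone on each side, is asymptotic to $|x-1|^\beta$, and gives exact controllability in no time. For $|x-1|^\beta$ itself, exact controllability from both ends holds.
\end{example}

\begin{example}\rm
Let $0<\beta_i=\beta<1$, $\nu_i=\beta-\delta$ and $\mu_i=\beta+\delta$, with a small $\delta>0$. Then $\gamma_i=2\delta/\pi$, and two controls give exact controllability. With one control the worst loss is
\[
\sI=\frac{2\delta}{\pi(2-\beta)}>0 .
\]
Hence the coercivity assumed in \cite[Theorem~5.6]{KKL} does not follow from $a/|x-1|^\beta\to1$ and $|q_i-\beta|\le\delta$, however small $\delta$ is.
\end{example}

\end{document}
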